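# How Uniform Can the Small-Uniform Statistic Be? Sharp Roughening Thresholds in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-uniform statistic of Leung and Tam (2021) maximizes the studentized error of the functional PCA estimator over the span of $k\to\infty$ leading eigenvectors, after adding a roughening constant $a_n$ to the standard deviation. We determine how far its domain and its power can be improved under Gaussian noise. Suppose the scores are independent with bounded fourth moments, the eigenvalues $\lambda_j\asymp j^{-\nu}$ are regularly spaced, and $k\log^3k=o(\sqrt n)$. Over the whole unit ball, the Gaussian approximation fails if $a_n$ stays below $a_n^*=\nu^{-1}\sqrt{k\log k/(n\lambda_k)}$ by a fixed factor. When $k^{(\nu+3)/2}\log k=o(n)$, it holds if $a_n$ stays above $a_n^*$ by a fixed factor. For larger $k$ we find the exact order required. For Gaussian regressors with unknown eigenvectors, no estimator whose standardized coordinates are asymptotically standard normal and pairwise independent can go below $a_n^*$. This follows from a lower bound, with the exact constant, on the distance from the principal subspace to any vector computed from the data. Finally, with no condition on the scores or the eigenvalue decay, bounded roughening never gains asymptotic power over the chi-square test of Cardot, Ferraty, Mas and Sarda (2003), and it loses power unless $a_n=o(k^{-1/4})$.

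**Keywords and phrases:** Functional linear model, functional principal components, Gaussian approximation, hypothesis testing, lower bound, sharp threshold.

---

In the *functional linear model* (FLM), the *functional principal components estimator* (FPCA estimator) is asymptotically normal along suitable fixed directions but has no nondegenerate limit in norm. Leung and Tam (2021) place a statistic between these two facts. They maximize the studentized estimation error over a growing set of directions, and keep the denominator positive by adding a constant $a_n$. They assume that this *roughening* is small, and otherwise treat it as a technical device. We show that it decides both how many directions can be admitted and how much power the resulting test has.

We pursue two questions. The first is whether the supremum can run over every direction. For Gaussian noise, independent scores and polynomial spectra, Theorem 2.1 gives the least roughening that allows this, and Theorem 2.2 gives a lower bound for other estimators under Gaussian regressors. The second is whether the statistic can outperform the test of Cardot et al. (2003), as the simulations of Leung and Tam suggest. Theorem 3.1 computes its asymptotic power under Gaussian noise, and shows that no bounded roughening does so at any alternative.

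Our starting points are Leung and Tam (2021) and Cardot, Mas and Sarda (2007). Hilgert, Mas and Verzelen (2013) note that the statistic of Cardot et al. (2003) is a squared norm of the FPCA estimator, and they derive minimax testing rates. Imaizumi and Kato (2019) and Yeon (2026) give distributional approximations for the estimator that involve no roughening. For empirical principal subspaces, Mas and Ruymgaart (2015) and Reiß and Wahl (2020) bound the Hilbert–Schmidt error, and the order $k^2\log k/n$ appears in the latter. Wahl (2021, 2022) proves minimax lower bounds for that error, up to constants, using priors on the orthogonal group. Koltchinskii, Löffler and Nickl (2020) obtain exact constants for a prescribed linear functional of an eigenvector. Theorem 2.2 differs from these bounds in that the vector is chosen after seeing the data, and the exact constant holds with probability tending to one.

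Section 1 sets up the model. Section 2 treats the domain and Section 3 the power. Section 4 specializes to Brownian motion, and Section 5 concludes. Full proofs are in the appendix.

## 1 Functional linear model

Let $\mathscr H$ be a real separable Hilbert space of infinite dimension. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\langle\rho,X\rangle+\varepsilon .$$
The regressor is centered, with $\mathbb E\|X\|^2<\infty$. Its covariance operator $\Gamma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $e_j$. The scores $\xi_j$ are defined by $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$.

### 1.1 Estimation and assumptions

Let $(\hat\lambda_j,\hat e_j)$ be the eigenelements of $\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$. For a deterministic truncation $k=k_n$, put
$$\Gamma^\dagger=\sum_{j\le k}\lambda_j^{-1}e_j\otimes e_j,\qquad \Gamma_n^\dagger=\sum_{j\le k}\hat\lambda_j^{-1}\hat e_j\otimes\hat e_j,\qquad \hat\rho=\Gamma_n^\dagger\Big(\frac1n\sum_iY_iX_i\Big).$$
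This is the "simple" regularization of Leung and Tam. Write $\Pi$ and $\hat\Pi$ for the projections onto the first $k$ population and empirical eigenvectors, and $\Pi^\perp=I-\Pi$.

**Assumption 1 (Gaussian noise).** The error $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and $\sigma$ is known. Moreover $k\to\infty$, and $\hat\lambda_k>0$ almost surely.

**Assumption 2 (Polynomial spectrum).**

(i) The scores are independent, and $\sup_j\mathbb E\xi_j^4<\infty$.

(ii) The eigenvalues are distinct, and $\lambda_j-\lambda_{j+1}\sim c_0\nu j^{-\nu-1}$ for some $c_0>0$ and $\nu>1$.

(iii) $k(\log k)^3/\sqrt n\to0$.

Part (ii) gives $\lambda_j\sim c_0j^{-\nu}$. Throughout, $a_n$ is a deterministic positive sequence.

### 1.2 Motivation

Define
$$x_n=\frac{\sqrt n}{\sigma}(\hat\rho-\hat\Pi\rho),\qquad t_n(h)=\|\Gamma^{1/2}\Gamma^\dagger h\|+a_n .$$
The law of $x_n$ does not depend on $\rho$. Let $\mathcal J_n$ be the unit ball of $\operatorname{span}\{e_1,\dots,e_k\}$, and let $g\sim\mathcal N(0,I_k)$. Up to a normalizing sequence $\beta_n$, the small-uniform statistic and its Gaussian counterpart are
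$$Z_n=\sup_{h\in\mathcal J_n}\frac{\langle x_n,h\rangle}{t_n(h)},\qquad \widetilde Z_n=\sup_{h\in\mathcal J_n}\frac{\sum_{j\le k}\lambda_j^{-1/2}g_j\langle e_j,h\rangle}{t_n(h)}.$$

The main theorem of Leung and Tam concludes that $|Z_n-\widetilde Z_n|/\beta_n\to0$ in probability. Its conditions include
$$a_n\sqrt{k\log k}\to0,\qquad k^{13/2}(\log k)^{9/2}\log n=o(\min\{\beta_n,n^{1/6}\}).$$
Under these conditions $\widetilde Z_n/\beta_n$ itself tends to zero, and $\beta_n$ cancels from the test. We therefore use the Kolmogorov distance $d_K$ between laws, which does not depend on $\beta_n$.

Leung and Tam motivate $\mathcal J_n$ by arguing that directions outside it contribute nothing once $\hat e_j$ is identified with $e_j$. For $\widetilde Z_n$ this is exact. The estimator, however, has a nonzero *leakage*
$$L_n=\|\Pi^\perp x_n\|^2,$$
and on the range of $\Pi^\perp$ the denominator consists of $a_n$ alone.

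## 2 A fully uniform statistic

**Definition 2.1 (Fully uniform statistic).** Let
$$\overline Z_n=\sup_{\|h\|\le1}\frac{\langle x_n,h\rangle}{t_n(h)}.$$

**Remark 2.1 (Studentization).** This section concerns the population standard deviation, in which the main theorem of Leung and Tam is stated. The plug-in statistic has no leakage relative to its own span, so its supremum is already attained there. It is studied in Section 3.

### 2.1 Main results

Put
$$\Lambda_n=\frac{k^2\log k}{\nu^2n\lambda_k},\qquad a_n^*=\sqrt{\frac{\Lambda_n}{k}},\qquad \gamma_n=\frac{k^{(\nu+3)/2}\log k}{n}.$$

**Theorem 2.1 (The roughening needed for full uniformity).** *Let Assumptions 1 and 2 hold.*

*(i) If $\limsup a_n/a_n^*<1$, then $d_K(\overline Z_n,\widetilde Z_n)\to1$.*

*(ii) If $\gamma_n\to0$ and $\liminf a_n/a_n^*>1$, then $d_K(\overline Z_n,\widetilde Z_n)\to0$.*

*(iii) If $\liminf\gamma_n>0$, then $d_K(\overline Z_n,\widetilde Z_n)\to0$ if and only if $a_n/(a_n^*\gamma_n^{1/(2\nu)})\to\infty$.*

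*(iv) If $X$ is Gaussian and $a_n=o(a_n^*/\sqrt{\log k})$, the conclusion of (i) already holds for the supremum over $\mathcal J_n\cup\{\pm e_{k+1}\}$.*

*Proof outline.* Let $y_j=\sqrt{\lambda_j}\langle x_n,e_j\rangle$ for $j\le k$. The fractional program reduces to one variable:
$$\overline Z_n^2=\sup_{\tau>0}\frac{1}{1+a_n^2\tau}\Big(\sum_{j\le k}\frac{\tau y_j^2}{\tau+\lambda_j}+\tau L_n\Big).$$

*Step I: The leakage.* The vector $y$ is close to $g$ in total variation, and $L_n/\Lambda_n\to1$ in probability.

*Step II: The Gaussian program.* For small roughening, the supremum behaves like $\max\{\|g\|^2,L_n/a_n^2\}$, which produces the abrupt transition in (i) and (ii). For large roughening, the maximizing $\tau$ is nearly deterministic. The leakage then shifts a weighted chi-square variable, which produces (iii). ∎

Step I also gives $d_K(Z_n,\widetilde Z_n)\to0$ for every $a_n$. The failures above are thus caused entirely by the added directions.

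One might try to reduce the leakage by changing the estimator. For $j\le k$, let
$$p_j=\frac1n\sum_{l>k}\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2}.$$
This is the value of $\mathbb E\|\Pi^\perp\hat e_j\|^2$ predicted by first-order perturbation theory. Below, a *statistic* is any measurable $\mathscr H$-valued function of the data. It may use $\sigma$ and the eigenvalues, but not the eigenvectors.

**Theorem 2.2 (Every statistic leaks).** *Let Assumptions 1 and 2 hold, with $X$ Gaussian and $\rho=0$. Fix $\epsilon\in(0,1)$.*

*(i) There is a sequence of priors on the eigenbasis under which, uniformly over all statistics $x$,*
$$\mathbb P\Big(\|\Pi^\perp x\|^2\ge(1-\epsilon)\sum_{j\le k-\log^2k}p_j\langle x,e_j\rangle^2\Big)\to1. \tag{1}$$

*(ii) Let $\tilde\rho_n$ be statistics, and put $\zeta_j=\sqrt{n\lambda_j}\langle\tilde\rho_n,e_j\rangle/\sigma$. Suppose $(\zeta_{j_n},\zeta_{j_n'})\rightsquigarrow\mathcal N(0,I_2)$ along every sequence of eigenbases and of distinct indices $j_n,j_n'\le k$. If $\limsup a_n/a_n^*<1$, then along some sequence of eigenbases,*
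$$d_K\Big(\sup_{\|h\|\le1}\frac{\sqrt n\langle\tilde\rho_n,h\rangle}{\sigma t_n(h)},\ \widetilde Z_n\Big)\to1 .$$

**Remark 2.2 (Sharpness).** By Step I, the FPCA estimator satisfies the hypothesis of (ii). For $x=x_n$, both $\|\Pi^\perp x\|^2$ and the sum in (1) equal $(1+o_{\mathbb P}(1))\Lambda_n$, so the constant in (1) cannot be raised. When $\gamma_n\to0$, $a_n^*$ is therefore the exact threshold over the whole class of estimators in (ii).

## 3 Hypothesis testing

To test $H_0:\rho=0$ at level $\alpha\in(0,1)$, Leung and Tam replace all eigenelements in $Z_n$ and $\widetilde Z_n$ by empirical ones, and take $\sqrt n\hat\rho/\sigma$ for $x_n$. Call the resulting statistic $\hat Z_n$, and let $\hat q$ be the exact conditional $(1-\alpha)$-quantile of the Gaussian supremum. Their test rejects when $\hat Z_n>\hat q$. The test of Cardot et al. (2003) compares
$$D_n=n\|\Gamma_n^{1/2}\hat\rho\|^2/\sigma^2$$
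with a $\chi^2_k$ quantile.

Under Assumption 1, both tests have exact level $\alpha$. Let $\pi_n(\rho)$ and $\pi_n^D(\rho)$ be their powers given $X_1,\dots,X_n$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits of these conditional powers are in probability.

**Theorem 3.1 (Power function).** *Let Assumption 1 hold, and suppose*
$$a_n^2\sum_{j>\epsilon\sqrt k}\lambda_j\to0\quad\text{for every }\epsilon>0, \tag{2}$$
*as is the case for every bounded $a_n$. Put $r_n=\sigma a_n\hat q/\sqrt n$. Then $\hat q/\sqrt k\to1$ in probability, and uniformly over $\rho\in\mathscr H$,*
$$\pi_n(\rho)=\Phi\Big(\frac{n}{\sigma^2\sqrt{2k}}\min_{\|b\|\le r_n}\|\Gamma_n^{1/2}\hat\Pi(\rho-b)\|^2-z_\alpha\Big)+o_{\mathbb P}(1). \tag{3}$$
*The same formula with $b=0$ holds for $\pi_n^D$. Consequently:*

*(i) $\sup_\rho\{\pi_n(\rho)-\pi_n^D(\rho)\}\to0$;*

*(ii) $\sup_\rho|\pi_n(\rho)-\pi_n^D(\rho)|\to0$ if and only if $a_nk^{1/4}\to0$.*

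Thus the roughening makes the test blind to a ball of slopes of radius about $\sigma a_n\sqrt{k/n}$. The condition $a_n\sqrt{k\log k}\to0$ can be relaxed to $a_nk^{1/4}\to0$ at no cost in power, and no further. The next result covers arbitrarily large roughening.

**Theorem 3.2 (The largest possible gain).** *Let Assumptions 1 and 2 hold, let $a_n$ be arbitrary, and put $\kappa=(2\nu+1)^{1/4}$.*

*(i) $\sup_\rho\{\pi_n(\rho)-\pi_n^D(\kappa\rho)\}\to0$. If $a_n^2\lambda_k\to0$, this holds with $1$ in place of $\kappa$.*

*(ii) If $a_n^2\lambda_k\to\infty$, the factor $\kappa$ is attained. For fixed $u$ and $\rho_n=u\sigma k^{1/4}(n\lambda_k)^{-1/2}e_k$, both $\pi_n(\rho_n)$ and $\pi_n^D(\kappa\rho_n)$ tend to $\Phi(\kappa^2u^2/\sqrt2-z_\alpha)$.*

*(iii) Theorem 3.1(ii) holds without condition (2).*

**Corollary 3.3 (Uniformity against power).** *Under Assumptions 1 and 2, some sequence $a_n$ gives both $d_K(\overline Z_n,\widetilde Z_n)\to0$ and $\sup_\rho|\pi_n-\pi_n^D|\to0$ if and only if $k^{\nu+3/2}\log k=o(n)$.*

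*Proof.* The condition is equivalent to $a_n^*k^{1/4}\to0$. It is necessary by Theorems 2.1(i) and 3.2(iii). It implies $\gamma_n\to0$, so $a_n=2a_n^*$ shows that it is sufficient. ∎

## 4 The Brownian motion example

Leung and Tam simulate Brownian regressors, for which $\lambda_j=\pi^{-2}(j-\tfrac12)^{-2}$ and $\nu=2$. Then
$$a_n^*\sim\frac\pi2\sqrt{\frac{k^3\log k}{n}},$$
and this threshold is sharp for $k=o((n/\log n)^{2/5})$. Within Assumption 2(iii), one roughening sequence can give both full uniformity and undiminished power exactly when $k=o((n/\log n)^{2/7})$. With their choice $a_n=n^{-2}$, adding the directions $\pm e_{k+1}$ already destroys the Gaussian approximation.

By (A.2) below,
$$\frac{\sqrt{D_n}}{1+a_n\hat\lambda_1^{1/2}}\le\hat Z_n\le\sqrt{D_n}.$$
At $a_n=n^{-2}$ the two statistics are practically identical. This suggests that the extra rejections in their simulations come from the implementation, which maximizes the Gaussian process over finitely many directions and so lowers the critical value. Their first table is consistent with this. At $n=1000$ and $k=17$, the nominal 5% test with simple regularization rejects a true null 38.04% of the time, against 7.56% for $D_n$.

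## 5 Concluding remarks

In the setting of Assumptions 1 and 2, the roughening is constrained from both sides. Admitting all directions requires it to be asymptotically at least $a_n^*$, and preserving power requires it to be $o(k^{-1/4})$. We have not treated the boundary case $a_n/a_n^*\to1$ when $\gamma_n\to0$, or non-Gaussian noise. It would also be interesting to find the analogue of (1) when $k$ exceeds $\sqrt n$, where our eigenvector expansions do not apply.

## Appendix A: Proofs

We write $a=a_n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on indices. All arguments apply along subsequences, to which we pass when separating cases.

For $\ell_1\ge\dots\ge\ell_k>0$, $y\in\mathbb R^k$ and $L\ge0$, define
$$\Psi_\ell(y,L)=\sup_{\tau>0}\frac1{1+a^2\tau}\Big(\sum_{j\le k}\frac{\tau y_j^2}{\tau+\ell_j}+\tau L\Big).$$
This is nondecreasing in $L$, and
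$$L/a^2\le\Psi_\ell(y,L)\le\max\{\|y\|^2,L/a^2\}. \tag{A.1}$$
The first lemma is a form of the classical contact function of two ellipsoids (Perram and Wertheim, 1985).

**Lemma A.1.** *Let $f_1,\dots,f_k$ be orthonormal, and put $s(h)^2=\sum_j\langle h,f_j\rangle^2/\ell_j$. For $x\in\mathscr H$, let $y_j=\sqrt{\ell_j}\langle x,f_j\rangle$, and let $L$ be the squared distance from $x$ to the span of the $f_j$. Then*
$$\sup_{\|h\|\le1}\frac{\langle x,h\rangle}{s(h)+a}=\Psi_\ell(y,L)^{1/2}.$$
*Restricting $h$ to the span gives*
$$\Psi_\ell(y,0)^{1/2}=\sup_{u\ne0}\frac{\langle y,u\rangle}{\|u\|+a(\sum_j\ell_ju_j^2)^{1/2}}. \tag{A.2}$$
*With $\mathcal E=\{(\sqrt{\ell_j}b_j)_j:\|b\|\le1\}$ and $t>0$, we have $\Psi_\ell(y,0)\le t^2$ if and only if $\operatorname{dist}(y,ta\mathcal E)\le t$.*

*Proof.* A positive ratio increases when $h$ is scaled up. So the supremum equals that of $\langle x,h\rangle/(s(h)+a\|h\|)$ over $h\neq0$. Now
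$$(s(h)+a\|h\|)^2=\inf_{\tau>0}(1+a^2\tau)\big(s(h)^2+\|h\|^2/\tau\big).$$
Interchanging the suprema over $h$ and $\tau$, and applying Cauchy–Schwarz, gives the first formula. The same computation in the span, with $u_j=\langle h,f_j\rangle/\sqrt{\ell_j}$, gives (A.2). Its denominator is the support function of the sum of the unit ball and $a\mathcal E$, which proves the last claim. ∎

Assumption 2(ii) gives, by summation,
$$\lambda_j-\lambda_l\asymp\lambda_j\frac{l-j}{l}\quad(j<l),\qquad \sum_j\frac{\lambda_j}{\lambda_j+\tau}\lesssim\tau^{-1/\nu}\quad(\tau>0). \tag{A.3}$$
For $j\le k<l$, put
$$w_{jl}=\frac{\lambda_l}{n(\lambda_j-\lambda_l)^2},\qquad \omega_n=\frac{k^2}{n\lambda_k}.$$
Thus $p_j=\lambda_j\sum_lw_{jl}$ and $\Lambda_n=\nu^{-2}\omega_n\log k$.

**Lemma A.2.** *Under Assumption 2(ii), as $k\to\infty$,*
$$\sum_lw_{jl}\lesssim\frac{\omega_n}{k+1-j},\qquad \sum_jw_{jl}\lesssim\omega_n,\qquad \sum_{j,l}w_{jl}\sim\Lambda_n.$$
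*The last relation persists if the rows $j>k-\log^2k$ are omitted.*

*Proof.* By (A.3), $w_{jl}\lesssim\omega_n(l-j)^{-2}$ for $l\le2k$, and $w_{jl}\lesssim\lambda_l/(n\lambda_k^2)$ for $l>2k$. This gives the two bounds. It also shows that, for fixed small $\epsilon$, the pairs with $l-j>\epsilon k$ contribute $O(\omega_n)$.

For each $d\le\epsilon k$ there are $d$ pairs with $l-j=d$, and each has $w_{jl}=(1+O(\epsilon)+o(1))\,\omega_n/(\nu d)^2$. Sum over $d$ and let $\epsilon\downarrow0$. The omitted rows contribute $O(\omega_n\log\log k)$. ∎

### A.1 Step I

We use the weighted resolvent method of Cardot, Mas and Sarda (2007), with a single vertical contour. Square roots are taken only of positive operators.

**Proposition A.3.** *Under Assumptions 1 and 2:*

*(i) $\max_{j\le k}|\hat\lambda_j/\lambda_j-1|=o_{\mathbb P}(1)$ and $\|\hat\Pi-\Pi\|=o_{\mathbb P}(1/\log k)$.*

*(ii) The joint law of the regressors and $y=(\sqrt{\lambda_j}\langle x_n,e_j\rangle)_{j\le k}$ is within $o(1)$, in total variation, of the joint law of the regressors and an independent $g$.*

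*(iii) $L_n/\Lambda_n\to1$ in probability.*

*(iv) If $X$ is Gaussian, then $\sqrt{\omega_n}/|\langle x_n,e_{k+1}\rangle|=O_{\mathbb P}(1)$.*

*Proof.* Let $E=\Gamma_n-\Gamma$. Its entries in the eigenbasis satisfy $\mathbb EE_{jl}^2\lesssim\lambda_j\lambda_l/n$. Put $\bar\lambda=(\lambda_k+\lambda_{k+1})/2$ and $z=\bar\lambda+\mathrm it$, and define
$$R_t=(z-\Gamma)^{-1},\qquad \hat R_t=(z-\Gamma_n)^{-1},\qquad E_t=|R_t|^{1/2}E|R_t|^{1/2}.$$

The first part of (A.3) gives $\sum_j\lambda_j/|\bar\lambda-\lambda_j|\lesssim k\log k$. For $|t|\ge\lambda_k$ we have $3|z-\lambda_j|\ge|t|+\lambda_j$, so the second part applies. Hence
$$\mathbb E\|E_t\|_{\rm HS}^2\lesssim\frac1n\Big(\sum_j\frac{\lambda_j}{|z-\lambda_j|}\Big)^2\lesssim\frac{k^2\log^2k}{n}\min\{1,(\lambda_k/|t|)^{2/\nu}\}.$$
Since $\|R_t\|\lesssim(|t|+\lambda_k/k)^{-1}$, for $p=1,2$ we obtain
$$\mathcal I_p:=\int_{\mathbb R}\|R_t\|\,\|E_t\|_{\rm HS}^p\,dt=O_{\mathbb P}\Big(\Big(\frac{k\log k}{\sqrt n}\Big)^p\log k\Big).$$

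Let $\delta=\|E_0\|=o_{\mathbb P}(1)$, and work on the event $\delta\le1/2$. Then $\pm E\le\delta|\Gamma-\bar\lambda|$. So $\Gamma_n-\bar\lambda$ is positive definite on the range of $\Pi$ and negative definite on its complement, and exactly $k$ empirical eigenvalues exceed $\bar\lambda$. The min–max principle also gives $|\hat\lambda_j-\lambda_j|\le\delta(\lambda_j+\bar\lambda)$, which is the first half of (i).

As $\|E_t\|\le\delta$, the Neumann series gives $\hat R_t-R_t=|R_t|^{1/2}Q_t|R_t|^{1/2}$, with
$$\|Q_t\|_{\rm HS}\le2\|E_t\|_{\rm HS},\qquad \|\hat R_t-R_t-R_tER_t\|_{\rm HS}\le2\|R_t\|\|E_t\|_{\rm HS}^2 .$$
The difference of resolvents is $O(|z|^{-2})$ at infinity. Cauchy's formula on the half-plane $\operatorname{Re}z>\bar\lambda$ therefore yields
$$\hat\Pi-\Pi=-\frac1{2\pi}\int(\hat R_t-R_t)\,dt,\qquad \Gamma_n^\dagger-\Gamma^\dagger=-\frac1{2\pi}\int(\hat R_t-R_t)\,\frac{dt}{z}.$$
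Also $\|\Gamma|R_t|\|/|z|\le|z|^{-1}+\|R_t\|\le2\|R_t\|$. Thus
$$\|\hat\Pi-\Pi\|+\|\Gamma^{1/2}(\Gamma_n^\dagger-\Gamma^\dagger)\Gamma^{1/2}\|_{\rm HS}\lesssim \mathcal I_1=o_{\mathbb P}(1/\log k),$$
which completes (i).

Given the regressors, $x_n\sim\mathcal N(0,\Gamma_n^\dagger)$. The conditional covariance of $y$ is therefore $I_k+o_{\mathbb P}(1)$ in Hilbert–Schmidt norm. Pinsker's inequality gives (ii).

Integrating $R_tER_t$ by residues gives $\Pi^\perp\hat\Pi\Pi=F+K$, where $F_{lj}=E_{lj}/(\lambda_j-\lambda_l)$ for $j\le k<l$, and $\|K\|_{\rm HS}\lesssim \mathcal I_2=o_{\mathbb P}(k/\sqrt n)$. Since $x_n=\hat\Pi x_n$,
$$\Pi^\perp x_n=F\Pi x_n+K\Pi x_n+\Pi^\perp(\hat\Pi-\Pi)\Pi^\perp x_n. \tag{A.4}$$
The last term has norm $o_{\mathbb P}(\sqrt{L_n}/\log k)$. The other two are functions of the regressors and $y$, so by (ii) we may replace $y$ by $g$ in them. Then $\|K\Pi x_n\|^2$ has conditional mean at most $\|K\|_{\rm HS}^2/\lambda_k=o_{\mathbb P}(\omega_n)$.

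The $l$th coordinate of $F\Pi x_n$ becomes
$$\frac1{\sqrt n}\sum_{i\le n}\xi_{il}\sum_{j\le k}\sqrt{w_{jl}}\,g_j\xi_{ij}.$$
Condition on $g$ and on the first $k$ scores of every observation. These coordinates are then independent and centered, with variances $v_l$ and fourth moments $O(v_l^2)$. The empirical second-moment matrix of the first $k$ scores is $I_k+O_{\mathbb P}(k/\sqrt n)$. Hence $v_l=(1+o_{\mathbb P}(1))\sum_jw_{jl}g_j^2$, uniformly in $l$. By Lemma A.2,
$$\operatorname{Var}\Big(\sum_{j,l}w_{jl}g_j^2\Big)+\mathbb E\sum_l\Big(\sum_jw_{jl}g_j^2\Big)^2\lesssim\omega_n\Lambda_n=o(\Lambda_n^2).$$
Chebyshev's inequality gives $\|F\Pi x_n\|^2/\Lambda_n\to1$ in probability, and (A.4) gives (iii).

Both remainders in (A.4) are now $o_{\mathbb P}(\sqrt{\omega_n})$. For Gaussian scores, the coordinate $l=k+1$ is conditionally normal with variance at least $(1+o_{\mathbb P}(1))w_{k,k+1}g_k^2$. Since $w_{k,k+1}\asymp\omega_n$, (iv) follows. ∎

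### A.2 Step II

Put $m=\min\{k,(ka^2)^{1/(\nu+1)}\}$. For $\tau>0$, let
$$b_j=\frac{\tau}{\tau+\ell_j},\quad c_j=1-b_j,\quad A=\sum b_j^2,\quad B=\sum b_jc_j,\quad C=\sum b_j^2c_j .$$
The continuous function $B/(\tau A)$ tends to $\infty$ as $\tau\downarrow0$, and to $0$ as $\tau\uparrow\infty$. Fix $\tau$ with $a^2\tau=B/A$, and define
$$T(y,L)=\frac{A+B}{\sqrt{2A}}\Big(\frac{\Psi_\ell(y,L)}{A}-1\Big),\qquad N_n=\frac{\sum_jb_j(g_j^2-1)}{\sqrt{2A}} .$$

**Lemma A.4.** *Suppose $\ell_j\asymp j^{-\nu}$, $k\to\infty$ and $ka^2\to\infty$.*

*(i) $N_n\rightsquigarrow\mathcal N(0,1)$, and*
$$\tau\asymp b_km^{-\nu},\quad A\asymp b_k^2k,\quad A+B\asymp b_kk,\quad B\asymp b_km,\quad C\asymp b_k^2m,\quad ka^2b_k^2\asymp m^{\nu+1}.$$

*(ii) $T(g,L)\ge N_n+\tau L/\sqrt{2A}$ for every $L\ge0$.*

*(iii) For deterministic $\mu\in\mathbb R^k$ and $L\ge0$, put $s=(\sum_jb_j\mu_j^2+\tau L)/\sqrt{2A}$. If $s=O(1)$ and $s=o(m/\sqrt k)$, then*
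$$T(g+\mu,L)=N_n+s+o_{\mathbb P}(1).$$

*Proof.* (i) There are three ranges of $\tau$.

- If $\tau>1$, then $A\asymp k$ and $B\lesssim1$. This forces $ka^2\lesssim1$, which is eventually false.
- If $k^{-\nu}\le\tau\le1$, put $m'=\tau^{-1/\nu}$. Then $b_j\asymp\min\{1,(j/m')^\nu\}$ and $c_j\asymp\min\{1,(m'/j)^\nu\}$. So $A\asymp k$ and $B\asymp C\asymp m'$, and $a^2\tau=B/A$ gives $m'\asymp m$.
- If $\tau<k^{-\nu}$, then $b_j\asymp\tau j^\nu$ and $c_j\asymp1$. So $A\asymp C\asymp b_k^2k$ and $B\asymp b_kk$. The equation for $\tau$ gives $a^2\gtrsim k^\nu$, whence $m\asymp k$.

The stated orders follow. Since $\max_jb_j^2/A\to0$, Lyapunov's theorem applies to $N_n$.

(ii) Put $\hat A=\sum b_j^2y_j^2$, $\hat B=\sum b_jc_jy_j^2+\tau L$ and $\hat C=\sum b_j^2c_jy_j^2$. Also put
$$\varrho=\frac{\hat A+\hat B}{A+B},\qquad \Xi=\frac{A\hat B-B\hat A}{A+B}.$$
Write the variable in the definition of $\Psi_\ell$ as $\theta\tau$. For $b+c=1$ we have
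$$\frac{\theta b}{\theta b+c}=b^2+\theta bc-\frac{(\theta-1)^2b^2c}{\theta b+c}.$$
It follows that
$$\frac{\Psi_\ell(y,L)}A-\varrho=\sup_{\theta>0}\frac{1}{A+\theta B}\Big((\theta-1)\Xi-(\theta-1)^2\sum_j\frac{b_j^2c_jy_j^2}{\theta b_j+c_j}\Big).$$
Taking $\theta=1$ and $y=g$ proves (ii).

(iii) The last sum is at least $\hat C/\max\{1,\theta\}$. If $|\Xi|\le\hat C/2$, the expression under the supremum can thus be positive only for $1/2<\theta<2$. In that case
$$0\le(A+B)\big(\Psi_\ell(y,L)/A-\varrho\big)\le\Xi^2/\hat C. \tag{A.5}$$

Take $y=g+\mu$, and let $S=s\sqrt{2A}=o(b_km)$. We can write
$$\Xi=\sum_jd_jy_j^2+\frac{A\tau L}{A+B},\qquad d_j=\frac{b_j(Ac_j-Bb_j)}{A+B}.$$
Here $\sum_jd_j=0$ and $|d_j|\lesssim b_kb_j(c_j+m/k)$. Consequently $|\mathbb E\Xi|\lesssim b_kS$, and
$$\operatorname{Var}\Xi=\sum_jd_j^2(2+4\mu_j^2)\lesssim b_k^4m+b_k^3S\lesssim b_k^4m.$$
As $m\to\infty$, we get $\Xi=o_{\mathbb P}(C)$.

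The variable $\hat C$ stochastically dominates $\sum b_j^2c_jg_j^2$, which has mean $C$ and variance at most $2b_k^2C=o(C^2)$. So (A.5) applies with probability tending to one, and
$$\frac{\Xi^2}{\hat C\sqrt{2A}}=O_{\mathbb P}\big(k^{-1/2}+sS/m\big)=o_{\mathbb P}(1).$$
Finally,
$$(A+B)(\varrho-1)=\sqrt{2A}\,(N_n+s)+2\sum_jb_j\mu_jg_j,$$
and the last term has variance at most $4b_kS=o(A)$. ∎

*Proof of Theorem 2.1.* By Lemma A.1, $\overline Z_n^2=\Psi_\lambda(y,L_n)$ and $\widetilde Z_n^2=\Psi_\lambda(g,0)$. By Proposition A.3 and monotonicity, we may bracket $L_n$ between $(1\pm\epsilon)\Lambda_n$ and replace $y$ by $g$.

(i) By (A.1), for some $\epsilon>0$, each of the events $\overline Z_n^2>(1+\epsilon)k$ and $\widetilde Z_n^2<(1+\epsilon)k$ has probability tending to one.

(iv) The same argument applies, since Proposition A.3(iv) gives $|\langle x_n,e_{k+1}\rangle|/(a\sqrt k)\to\infty$ in probability.

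(ii) First suppose $m=o(\sqrt k)$. Evaluating the definition of $\Psi_\lambda$ at $m^{-\nu}$ and using (A.3) gives
$$0\le\|g\|^2-\Psi_\lambda(g,0)\le a^2m^{-\nu}\|g\|^2+\sum_j\frac{\lambda_jg_j^2}{\lambda_j+m^{-\nu}}=O_{\mathbb P}(m).$$
For small $\epsilon$, we have $(1+\epsilon)\Lambda_n/a^2<\|g\|^2$ with probability tending to one. By (A.1), both squared statistics then behave as $\|g\|^2+o_{\mathbb P}(\sqrt k)$. They have the same normal limit after the same standardization, so $d_K\to0$.

Now suppose $m\gtrsim\sqrt k$. By Lemma A.4(i),
$$s_n:=\frac{\tau\Lambda_n}{\sqrt{2A}}\asymp\gamma_n\Big(\frac{\sqrt k}{m}\Big)^\nu . \tag{A.6}$$
This tends to zero. By Lemma A.4(iii), both $T(g,0)$ and $T(g,2\Lambda_n)$ tend to $\mathcal N(0,1)$ in law, so again $d_K\to0$.

(iii) Assumption 2(iii) gives $\sqrt k\,\gamma_n^{1/\nu}=o(k)$. The stated condition on $a_n$ is therefore equivalent to $m/(\sqrt k\,\gamma_n^{1/\nu})\to\infty$. If it holds, then $m\gtrsim\sqrt k$ and $s_n\to0$, and we conclude as above.

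Otherwise $m\lesssim\sqrt k\,\gamma_n^{1/\nu}$ along a subsequence. If $m=o(\sqrt k)$, then $ka^2=o(k^{(\nu+1)/2})=o(\Lambda_n)$, and (i) applies. If $m\gtrsim\sqrt k$, then (A.6) is bounded away from zero. Now $T(g,\Lambda_n/2)\ge N_n+s_n/2$, whereas $T(g,0)=N_n+o_{\mathbb P}(1)$. So $d_K$ does not tend to zero. ∎

### A.3 Arbitrary estimators

*Proof of Theorem 2.2.* (i) Let $J=\{j:1\le j\le k-\log^2k\}$ and $\mathcal L=\{k+1,\dots,Mk\}$, where $M\ge2$ is a fixed integer. Put
$$\theta_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{|\lambda_i-\lambda_j|},\qquad \bar p_i=\frac1n\sum_{l\in\mathcal L}\theta_{il}^2\quad(i\in J),\qquad \bar p_i=1\quad(i\in\mathcal L).$$
By (A.3), $\bar p_i\ge(1-O(M^{1-\nu}))p_i$ on $J$. Choose $M$ so that $\bar p_i\ge(1-\epsilon/2)p_i$. From now on, eigenvalue indices range over $J\cup\mathcal L$, and constants may depend on $M$. Again by (A.3), for $i\in J$ and $l\in\mathcal L$,
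$$\bar p_i\asymp\frac{\lambda_k}{\lambda_i}\,\frac{k^2}{n(k-i)},\qquad \frac{\theta_{il}^2}{n\bar p_i}\lesssim\frac1{\log^2k}. \tag{A.7}$$

*The prior and its symmetry.* Fix an orthonormal basis $(f_j)$, and let $\mathcal V=\operatorname{span}\{f_j:j\in J\cup\mathcal L\}$. Take $e_j=Of_j$, where $O$ is Haar distributed on the orthogonal group of $\mathcal V$ and is the identity on $\mathcal V^\perp$.

Let $\hat\Sigma$ be the compression of $\Gamma_n$ to $\mathcal V$, which is observable. Index its eigenelements $(\tilde\lambda_i,\tilde e_i)$ by $J\cup\mathcal L$, in decreasing order of the eigenvalues. The posterior density of $O$ is proportional to
$$\exp\Big(-\frac n2\sum_j\lambda_j^{-1}\langle\hat\Sigma Of_j,Of_j\rangle\Big).$$
For any signs $s_i$, the orthogonal map $\sum_is_i\,\tilde e_i\otimes\tilde e_i$ commutes with $\hat\Sigma$. Multiplying $O$ by it on the left therefore preserves the posterior.

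Put $x_i=\langle x,\tilde e_i\rangle$ and $V_{ji}=\langle e_j,\tilde e_i\rangle$, and define
$$v_i=(V_{li})_{l\in\mathcal L},\qquad u_i=(\sqrt{\bar p_j}\,V_{ji})_{j\in J}.$$
With independent uniform signs $s_i$, independent of everything else, we obtain
$$\Big(\sum_{l\in\mathcal L}\langle x,e_l\rangle^2,\ \sum_{j\in J}\bar p_j\langle x,e_j\rangle^2\Big)\overset{d}{=}\Big(\Big\|\sum_is_ix_iv_i\Big\|^2,\ \Big\|\sum_is_ix_iu_i\Big\|^2\Big). \tag{A.8}$$

*Reduction.* We claim that, uniformly in $i$ and $i'$,
$$\frac{\langle v_i,v_{i'}\rangle}{\sqrt{\bar p_i\bar p_{i'}}}=\mathbf 1_{i=i'}+o_{\mathbb P}(1),\qquad \frac{\langle u_i,u_{i'}\rangle}{\sqrt{\bar p_i\bar p_{i'}}}=\mathbf 1_{i=i'\in J}+o_{\mathbb P}(1). \tag{A.9}$$
These relations do not involve $x$. Grant them, put $S=\sum_i\bar p_ix_i^2$, and average over the signs only. The first quadratic form on the right of (A.8) has mean $(1+o_{\mathbb P}(1))S$ and variance
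$$2\sum_{i\ne i'}x_i^2x_{i'}^2\langle v_i,v_{i'}\rangle^2=o_{\mathbb P}(1)S^2.$$
The second has mean at most $(1+o_{\mathbb P}(1))S$ and variance $o_{\mathbb P}(1)S^2$. Both vanish if $S=0$. Chebyshev's inequality now proves (1), uniformly in $x$.

*Eigenvector expansion.* To prove (A.9), we use the relative perturbation argument of Jirak and Wahl (2023). Let $\eta=C_0\sqrt{\log k/n}$ with $C_0$ large. By Bernstein's inequality, with probability tending to one, $|E_{ij}|\le\eta\sqrt{\lambda_i\lambda_j}$ for all $i,j$. Work on this event. By (A.3),
$$\mathsf r:=\max_i\sum_{j\ne i}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}\lesssim k\log k,$$
so $\eta\mathsf r\to0$ and $\eta^2\mathsf r=o(n^{-1/2})$.

At $z=\lambda_i(1\pm2\eta)$, we have $\eta\sum_j\lambda_j/|\lambda_j-z|\le\frac12+2\eta\mathsf r<1$. As in Step I, $\hat\Sigma$ and the compression of $\Gamma$ then have equally many eigenvalues above $z$. Hence $|\tilde\lambda_i-\lambda_i|\le2\eta\lambda_i$.

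The products $x_iV_{ji}$ do not depend on the orientation of $\tilde e_i$, so we may assume $V_{ii}\ge0$. Put $\varsigma_i=\sum_{j\ne i}\sqrt{\lambda_j/\lambda_i}\,|V_{ji}|$. The eigenvector equation
$$(\tilde\lambda_i-\lambda_j)V_{ji}=\sum_lE_{jl}V_{li}$$
gives $|V_{ji}|\le2\eta\theta_{ij}(1+\varsigma_i)$ for $j\neq i$. Summing gives $\varsigma_i\le2\eta\mathsf r(1+\varsigma_i)$, so $\varsigma_i\lesssim\eta\mathsf r$. Substituting back, for $j\ne i$,
$$|V_{ji}|\lesssim\eta\theta_{ij},\qquad \|\tilde e_i-e_i\|\lesssim\eta\mathsf r,\qquad V_{ji}=\frac{E_{ji}}{\lambda_i-\lambda_j}+O(\eta^2\mathsf r\,\theta_{ij}). \tag{A.10}$$

*The vectors $v_i$.* For $i\in J$, (A.10) shows that $v_i/\sqrt{\bar p_i}$ is uniformly within $o(1)$ of
$$v_i^0=\bar p_i^{-1/2}\big(E_{li}/(\lambda_i-\lambda_l)\big)_{l\in\mathcal L}.$$
Condition only on the scores indexed by $J$. With probability tending to one, their empirical second moments are within $\eta$ of the true ones. For $i,i'\in J$, the vector $v_i^0\pm v_{i'}^0$ then has independent centered Gaussian coordinates. Each variance is $O(1/\log^2k)$ by (A.7), and the variances sum to $2\pm2\cdot\mathbf 1_{i=i'}+O(\eta)$.

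By Bernstein's inequality, the squared norm of this vector deviates from its mean by more than a fixed $\delta\in(0,1)$ with probability at most $2\exp(-c\delta^2\log^2k)$. A union bound and polarization give the first part of (A.9) on $J\times J$.

For $l\in\mathcal L$, the vector $v_l$ is within $o(1)$ of the $l$th coordinate vector. Also $|V_{li}|/\sqrt{\bar p_i}\lesssim(\log k)^{-1/2}$ for $i\in J$, by (A.7) and (A.10). This covers the remaining pairs.

*The vectors $u_i$.* For distinct $i,j\in J$, (A.3) and (A.7) give
$$\frac{\bar p_j}{\bar p_i}\theta_{ij}^2\asymp\frac{k-i}{k-j}\,\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2}\lesssim\frac{k^2}{|i-j|}.$$
Hence $\sum_{j\in J\setminus\{i\}}\bar p_jV_{ji}^2/\bar p_i\lesssim\eta^2k^2\log k\to0$. So $u_i/\sqrt{\bar p_i}$ is within $o(1)$ of the $i$th coordinate vector. For $i\in\mathcal L$, we have $\|u_i\|^2\le\max_{j\in J}\bar p_j\lesssim k^2/n\to0$. This proves (A.9), and with it (i).

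(ii) Let $q_j=p_j/\lambda_j$. By Lemma A.2, $\sum_{j\in J}q_j\sim\Lambda_n$ and $\max_jq_j=o(\Lambda_n)$. Fix $H>0$. The variables $\min\{\zeta_j^2,H\}$ have means tending to $\mathbb E\min\{g_1^2,H\}$ and pairwise covariances tending to zero, uniformly over indices and bases. Apply Chebyshev's inequality and take $H$ large. This gives $\sum_{j\in J}q_j\zeta_j^2\ge(1-\epsilon)\Lambda_n$ with probability tending to one, uniformly over bases.

Apply (i) to $x=\sqrt n\tilde\rho_n/\sigma$. For each $n$, choose a basis at which the probability in (1) is at least its prior average. Along these bases, $\|\Pi^\perp x\|^2\ge(1-\epsilon)^2\Lambda_n$ with probability tending to one. For small $\epsilon$, the argument for Theorem 2.1(i) completes the proof. ∎

### A.4 Power

Given the regressors, the vector $(\sqrt{n\hat\lambda_j}\langle\hat\rho,\hat e_j\rangle/\sigma)_{j\le k}$ is distributed as $g+\mu$, where $\mu_j=\sqrt{n\hat\lambda_j}\langle\rho,\hat e_j\rangle/\sigma$. Thus
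$$\hat Z_n^2=\Psi_{\hat\lambda}(g+\mu,0),\qquad D_n=\|g+\mu\|^2 .$$
Since $\|g+v\|^2=\|g\|^2+\|v\|^2+O_{\mathbb P}(\|v\|)$, we have, uniformly in $v$ and bounded $u$,
$$\mathbb P\big(\|g+v\|^2>k+u\sqrt{2k}\big)=\Phi\big(\|v\|^2/\sqrt{2k}-u\big)+o(1). \tag{A.11}$$
This gives the formula for $\pi_n^D$.

*Proof of Theorem 3.1.* Let $\mathcal E$ be the ellipsoid of Lemma A.1 for $\ell=\hat\lambda$, and put
$$\mathsf R=\sup_{u\in4a\sqrt k\,\mathcal E}\big(2\langle g,u\rangle-\|u\|^2\big).$$
Splitting the coordinates at $\epsilon\sqrt k$ gives
$$0\le\mathsf R\le\sum_{j\le\epsilon\sqrt k}g_j^2+8a\sqrt k\Big(\sum_{\epsilon\sqrt k<j\le k}\hat\lambda_jg_j^2\Big)^{1/2}.$$
By Ky Fan's principle, $\mathbb E\sum_{j>d}\hat\lambda_j\le\sum_{j>d}\lambda_j$ for every $d$. So (2) gives $\mathbb E\mathsf R=o(\sqrt k)$.

Take $0<t\le2\sqrt k$. Let $\mu^*$ be the projection of $\mu$ onto $ta\mathcal E$, and let $v=\mu-\mu^*$. If $\mu^*+u\in ta\mathcal E$, then $\langle v,u\rangle\le0$ and $u\in4a\sqrt k\,\mathcal E$. Expanding $\|g+v-u\|^2$ gives
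$$\|g+v\|^2-\mathsf R\le\operatorname{dist}^2(g+\mu,ta\mathcal E)\le\|g+v\|^2 .$$
With $\mu=0$, Lemma A.1 and (A.11) yield $\hat q^2=k+(z_\alpha+o_{\mathbb P}(1))\sqrt{2k}$. With general $\mu$ and $t=\hat q$, they yield (3), because $\mathsf R$ does not depend on $\mu$ and
$$\|v\|^2=\frac n{\sigma^2}\min_{\|b\|\le r_n}\|\Gamma_n^{1/2}\hat\Pi(\rho-b)\|^2 .$$

Part (i) follows from $\|v\|\le\|\mu\|$. If $ak^{1/4}\to0$, then $\|\mu\|-\|v\|\le a\hat q\hat\lambda_1^{1/2}=o_{\mathbb P}(k^{1/4})$. The map $u\mapsto\Phi(u^2/\sqrt2-z_\alpha)$ is Lipschitz, so this proves sufficiency in (ii).

Conversely, suppose $ak^{1/4}\ge2u>0$ along a subsequence, and take
$$\rho_n=u\sigma k^{1/4}n^{-1/2}e_1. \tag{A.12}$$
Then $\|\rho_n\|\le r_n$ with probability tending to one, so $\pi_n(\rho_n)\to\alpha$. On the other hand,
$$0\le\langle\Gamma_ne_1,e_1\rangle-\|\Gamma_n^{1/2}\hat\Pi e_1\|^2\le\hat\lambda_{k+1}\le\operatorname{tr}(\Gamma_n)/k.$$
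By the law of large numbers, $\pi_n^D(\rho_n)\to\Phi(u^2\lambda_1/\sqrt2-z_\alpha)>\alpha$. ∎

*Proof of Theorem 3.2.* By Proposition A.3(i), Lemma A.4 can be used with $\ell=\hat\lambda$. It suffices to argue along sequences of designs with $\max_{j\le k}|\hat\lambda_j/\lambda_j-1|\to0$.

(i) We may assume $\|\mu\|^2=O(\sqrt k)$, since $\pi_n^D\to1$ when $\|\mu\|^2/\sqrt k\to\infty$. If $ka^2$ is bounded, Theorem 3.1 applies. So let $ka^2\to\infty$.

Suppose first that $a^2\lambda_k\to0$, so that $m=o(k)$. Lemma A.4(i) and (A.3) give $b_k\asymp1$ and $\sum_jc_j\lesssim m$. Hence $A\sim k$ and $B=o(k)$. Lemma A.4(iii) then gives
$$(\Psi_{\hat\lambda}(g,0)-\hat q^2)/\sqrt{2k}\rightsquigarrow\mathcal N(-z_\alpha,1).$$
The coefficients of $y_j^2$ in the definition of $\Psi_{\hat\lambda}$ lie in $[0,1]$ and are nondecreasing in $j$. Abel summation yields
$$\Psi_{\hat\lambda}(g+\mu,0)\le\Psi_{\hat\lambda}(g,0)+\|\mu\|^2+2\max_l\Big|\sum_{j\ge l}\mu_jg_j\Big|.$$
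The maximum is $O_{\mathbb P}(\|\mu\|)=o_{\mathbb P}(\sqrt k)$ by Kolmogorov's inequality. This proves the bound with factor $1$.

Otherwise we may assume $m\asymp k$. Lemma A.4(iii) then gives $\pi_n=\Phi(s-z_\alpha)+o(1)$, with $s\le b_k\|\mu\|^2/\sqrt{2A}$. Since $b_j/b_k\ge\hat\lambda_k/\hat\lambda_j$,
$$\frac A{b_k^2}\ge\sum_{j\le k}\Big(\frac{\hat\lambda_k}{\hat\lambda_j}\Big)^2\sim\frac{k}{2\nu+1}. \tag{A.13}$$
Thus $s\le(\kappa^2+o(1))\|\mu\|^2/\sqrt{2k}$, as required.

(ii) If $a^2\lambda_k\to\infty$, Lemma A.4(i) gives $b_k\to0$. So $\tau/\hat\lambda_k\to0$, and (A.13) is an asymptotic equality. Proposition A.3(i), applied at $k$ and at $k-1$, gives $\langle e_k,\hat e_k\rangle^2\to1$ in probability. Hence $\mu_k^2=(u^2+o_{\mathbb P}(1))\sqrt k$, while
$$\|\mu\|^2\le u^2\sqrt k\,\langle\Gamma_ne_k,e_k\rangle/\lambda_k=(u^2+o_{\mathbb P}(1))\sqrt k.$$
Therefore $s\to\kappa^2u^2/\sqrt2$, and both limits follow.

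(iii) Only the case $ak^{1/4}\to\infty$ is not covered by Theorem 3.1. Take $\rho_n$ as in (A.12), with $u=1$. Then $\sum_j\mu_j^2/\hat\lambda_j\le\sqrt k$ and $b_j\le\tau/\hat\lambda_j$, so $s\lesssim m^{-\nu}$. Since $m^{\nu+1}/\sqrt k\to\infty$, Lemma A.4(iii) applies and gives $\pi_n(\rho_n)\to\alpha$. As before, $\pi_n^D(\rho_n)$ has a limit larger than $\alpha$. ∎

## References

Cardot, H., F. Ferraty, A. Mas, and P. Sarda (2003): "Testing hypotheses in the functional linear model," *Scandinavian Journal of Statistics*, 30, 241–255.

Cardot, H., A. Mas, and P. Sarda (2007): "CLT in functional linear regression models," *Probability Theory and Related Fields*, 138, 325–361.

Hilgert, N., A. Mas, and N. Verzelen (2013): "Minimax adaptive tests for the functional linear model," *Annals of Statistics*, 41, 838–869.

Imaizumi, M. and K. Kato (2019): "A simple method to construct confidence bands in functional linear regression," *Statistica Sinica*, 29, 2055–2081.

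Jirak, M. and M. Wahl (2023): "Relative perturbation bounds with applications to empirical covariance operators," *Advances in Mathematics*, 412, 108808.

Koltchinskii, V., M. Löffler, and R. Nickl (2020): "Efficient estimation of linear functionals of principal components," *Annals of Statistics*, 48, 464–490.

Leung, R. C. W. and Y.-M. Tam (2021): "A small-uniform statistic for the inference of functional linear regressions," arXiv:2102.10724.

Mas, A. and F. Ruymgaart (2015): "High-dimensional principal projections," *Complex Analysis and Operator Theory*, 9, 35–63.

Perram, J. W. and M. S. Wertheim (1985): "Statistical mechanics of hard ellipsoids. I. Overlap algorithm and the contact function," *Journal of Computational Physics*, 58, 409–416.

Reiß, M. and M. Wahl (2020): "Nonasymptotic upper bounds for the reconstruction error of PCA," *Annals of Statistics*, 48, 1098–1123; arXiv:1609.03779.

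Wahl, M. (2021): "Van Trees inequality, group equivariance, and estimation of principal subspaces," arXiv:2107.08723.

Wahl, M. (2022): "Lower bounds for invariant statistical models with applications to principal component analysis," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 58; arXiv:2005.06869.

Yeon, H. (2026): "Gaussian and bootstrap approximations for functional principal component regression," preprint.
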